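# Learning Non-Expansive Compositional Functions from Fewer Samples than Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary trees of bivariate functions are a basic model of sparse compositionality, but their known learning guarantees require more samples than variables. We study the opposite regime, $n<d$, with independent uniform inputs and nodes that are non-expansive in the maximum norm. No variable is assumed to be irrelevant. For nodes of Hölder smoothness $\alpha\ge1$ on arbitrary trees, we show that the minimax excess risk is $(\log n)^{-(1+\alpha)}$, up to a power of $\log\log n$, throughout the range $\log^2 d\le n\le d/\log^2 d$. For $\alpha=1$ the rate is exact up to constants. On the complete binary tree, any smoothness $\alpha>1$ changes the rate to a power of $n$: when $d=n^\Lambda$, the exponent is $(\log\Lambda)^{-1+o(1)}$. If the nodes may expand distances by any fixed factor larger than one, the risk stays bounded away from zero until $n$ is a power of $d$. The main tool is a junta theorem whose rate improves with the smoothness of the nodes, uniformly in the depth of the tree.

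## 1 Introduction

Hierarchical composition is a common explanation for the success of learning in high dimensions. When a target is assembled from functions of few variables, its statistical difficulty is governed by those functions [2, 3, 4]. The standard example is a binary tree with $d$ leaves and a bivariate function at each node. Parameter-count bounds pay for every node of this tree, so they give no information when $n\le d$.

Huang, Fiorito, Rosasco and Poggio [1] replace parameter counts by a product of Frobenius norms and track the dependence on $d$. For the binary tree their excess risk bound is $n^{-\Theta(1/\log d)}$, which also does not tend to zero when $n\le d$. They place every node in the unit Hölder ball and regard this as a convenience. For a fixed graph it is one. For a growing graph with $\alpha\geq1$ it has a substantial consequence, on which their error recursion relies: every node is non-expansive in the maximum norm.

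This suggests two questions. Can a non-expansive tree be learned from fewer samples than it has variables? If so, does the smoothness of the nodes still affect the rate, although the chain rule gives no depth-independent smoothness for their composition? Both answers are positive. Our contributions are as follows.

- We prove that every non-expansive tree with $\alpha$-smooth nodes is within squared $L^2$ distance $(\log N)^{-(1+\alpha)}$ of a function of $N$ variables, up to a power of $\log\log N$. The bound does not depend on the size, depth or shape of the tree, and the exponent is optimal for every $\alpha\ge1$.
- We derive minimax rates for $n<d$. They are logarithmic on arbitrary trees. On the complete binary tree they are logarithmic for Lipschitz nodes and polynomial for smoother nodes.
- We show that Lipschitz constant one is the exact threshold for these results.

Section 2 discusses earlier work. Section 3 defines the model and states the approximation rates. Section 4 gives the minimax rates, with a discussion in Subsection 4.1, and Section 5 concludes. All proofs are in the appendices.

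## 2 Related work

**Compositional models.** Schmidt-Hieber [3] and Kohler and Langer [4] obtain near-optimal rates in $n$ for a fixed compositional structure. Nagler and Langer [5] combine compositionality with low intrinsic dimension. Kocabay et al. [6] bound the Rademacher complexity of trees built from a finite vocabulary of Lipschitz operators. Norm-based approximation rates in fixed dimension are studied in [1, 7, 8]. In our setting the nodes range over a nonparametric class, and there are more of them than samples.

**Regression with more variables than samples.** Nonparametric rates for $n<d$ usually assume that few variables or few additive components are active [9, 10]. Here approximate sparsity is a conclusion.

**Junta theorems.** A junta is a function of few variables. Friedgut [11], building on Kahn, Kalai and Linial [12], showed that Boolean functions of bounded total influence are close to juntas. The closest predecessor of our work is Austin's theorem [13] that functions which are Lipschitz for the maximum norm on a cube are close to juntas. Quantitative versions are due to Benjamini et al. [14] and Bouyrie [15]. The bound in [14] corresponds to an $L^1$ error of order $1/\log N$. Combined with a covering argument, these results already imply consistency in our setting. Our theorem for $\alpha=1$ is a short $L^2$ refinement of them and serves as a baseline. They do not use node smoothness, and to our knowledge the results for $\alpha>1$ have no earlier counterpart.

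We borrow Friedgut's Fourier argument and the isoperimetry of the cube [16]. Our lower bound is a smooth, iterated relative of the tribes function [17].

## 3 Approximation analysis of non-expansive trees

### 3.1 Non-expansive tree functions

Let $\mu$ be the uniform distribution on $[-1,1]^d$, and write $\|\cdot\|$ for the $L^2(\mu)$ norm. A function is *non-expansive* if $|g(z)-g(z')|\le\|z-z'\|_\infty$. We use the Hölder norm of [1]:

$$\|g\|_{C^\alpha}=\sum_{|\gamma|\le j}\|D^\gamma g\|_\infty+\max_{|\gamma|=j}\sup_{z\ne z'}\frac{|D^\gamma g(z)-D^\gamma g(z')|}{\|z-z'\|_\infty^{\alpha-j}},\qquad j=\lceil\alpha\rceil-1 .$$

Thus $\alpha=1$ means Lipschitz continuity.

Consider a rooted binary tree whose $d$ leaves carry the variables $x_1,\dots,x_d$, each exactly once. Every internal node $p$ applies a function $g_p:[-1,1]^2\to[-1,1]$ to the values of its two children. The value at the root is the *tree function* $f$.

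**Assumption 1.** Every $g_p$ is non-expansive and satisfies $\|g_p\|_{C^\alpha}\le H$, where $\alpha\ge1$ and $H\ge3$ are fixed.

Let $\mathcal T_\alpha$ be the class of all tree functions satisfying Assumption 1. For $d=2^L$, let $\mathcal B_\alpha\subset\mathcal T_\alpha$ consist of those on the complete binary tree with its leaves in natural order. Nodes may ignore an input, so after relabelling the variables, every tree of depth at most $L$ embeds in the complete one.

The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\alpha$ and $H$, unless stated otherwise.

### 3.2 Approximation rates by functions of few variables

For a tree function $f$, define

$$\mathcal E_N(f)=\min_{|J|\le N}\big\|f-\mathbb E[f\mid x_J]\big\|^2 .$$

**Theorem 1 (Approximation by juntas).** Let $16\le N\le d$.

1. Every non-expansive $f$ on $[-1,1]^d$, and in particular every $f\in\mathcal T_1$, satisfies $\mathcal E_N(f)\lesssim(\log N)^{-2}$.
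2. If $\alpha>1$, every $f\in\mathcal T_\alpha$ satisfies
$$\mathcal E_N(f)\lesssim\frac{(\log\log N)^{2\alpha}}{(\log N)^{1+\alpha}} .$$
3. If $\alpha>1$, every $f\in\mathcal B_\alpha$ satisfies
$$\mathcal E_N(f)\lesssim N^{-c/\log(e\log d/\log N)} .$$

The proof is in Appendix B. We comment on the result below.

**Origin of the exponent.** Put $k=\log N$. For a function to depend substantially on more than $e^k$ variables, each of them must matter only on an event of probability about $e^{-k}$. Such an event has thickness about $1/k$ in the maximum norm. A smooth node that ignores an input outside this event can respond inside it by at most $k^{-\alpha}$, with slope $k^{1-\alpha}$. Non-expansiveness allows about $k^{\alpha-1}$ such responses at once. Their total variance is $k^{\alpha-1}k^{-2\alpha}=k^{-1-\alpha}$.

Proposition 3 in Appendix C realizes this picture. It shows that for large $N\le d/\log^2d$, part 1 is sharp, and part 2 is sharp apart from the factor $(\log\log N)^{2\alpha}$.

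**Why depth does not enter.** The proof of part 2 uses a dichotomy at each node. If a node nearly preserves a short interval in one input, then non-expansiveness makes it nearly affine on a small square. Smoothness then forces it to ignore its other input to order $\alpha$. If the node does not preserve such an interval, it destroys a definite amount of length. A path that transmits information can contain only a limited number of nodes of the second kind, however long it is.

## 4 Statistical analysis for non-expansive trees

We observe $n$ independent copies of $(x,y)$, with $x\sim\mu$, $|y|\le1$ and $\mathbb E[y\mid x]=f_*(x)$. The excess risk of $\hat f$ for the squared loss is $\|\hat f-f_*\|^2$. For a class $\mathcal F$, define

$$\mathfrak M_n(\mathcal F)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_*\|^2,$$

where the supremum is over all such distributions with $f_*\in\mathcal F$.

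**Theorem 2 (Minimax rates).** Let $d\ge d_0(\alpha,H)$ and $\log^2d\le n\le d/\log^2d$.

1. For Lipschitz nodes, $\mathfrak M_n(\mathcal B_1)\asymp\mathfrak M_n(\mathcal T_1)\asymp(\log n)^{-2}$.
2. For $\alpha>1$,
$$\frac1{(\log n)^{1+\alpha}}\lesssim\mathfrak M_n(\mathcal T_\alpha)\lesssim\frac{(\log\log n)^{2\alpha}}{(\log n)^{1+\alpha}} .$$
3. For $\alpha>1$ and $\Lambda=\max\{3,\log d/\log n\}$,
$$n^{-C\log\log\Lambda/\log\Lambda}\lesssim\mathfrak M_n(\mathcal B_\alpha)\lesssim n^{-c/\log\Lambda} .$$

One estimator attains all the upper bounds without knowing the tree, $\alpha$ or $H$. The lower bounds hold even when the tree is known. The proof is in Appendix C.

**Comparison with the norm-based bound.** On the complete binary tree, the exponent in [1] is of order $1/\log d$. The exponent in part 3 is at least $c/\log\log d$. It is a positive constant whenever $n$ is a fixed power of $d$, however small that power is. The lower bound shows that no constant exponent works for all $d$.

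**The normalization.** The next proposition explains the choice of Assumption 1.

**Proposition 1.** Let $\alpha\ge1$ and consider the complete binary tree of depth $L$.

1. If every node satisfies $\|g_p\|_{C^\alpha}\le1$, then $\max f-\min f\le2/(L+1)$.
2. Fix $\lambda>1$, and allow the nodes in Assumption 1 to be $\lambda$-Lipschitz in the maximum norm. Then the minimax risk is at least $c$ for all $n\le d^{c}$ and all large $d$, where $c>0$ may also depend on $\lambda$.

The literal unit ball therefore contains only nearly constant functions when $d$ is large, while any fixed expansion forces polynomially many samples. Non-expansive nodes lie on the boundary between these two cases.

**Remark 1 (Explicit sample sizes).** The following sample sizes suffice for excess risk $\varepsilon\le 1/2$. The second row hides a power of $\log(1/\varepsilon)$ in the exponent.

| Nodes and tree | Samples |
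|---|---|
| Lipschitz, any tree | $\log^2d+\exp\big(O(\varepsilon^{-1/2})\big)$ |
| $\alpha>1$, any tree | $\log^2d+\exp\big(\tilde O(\varepsilon^{-1/(1+\alpha)})\big)$ |
| $\alpha>1$, complete tree | $(\log d)^{O(\log(1/\varepsilon))}$ |

### 4.1 Discussion

**Frobenius norm constraints.** Applying [1, Theorem 1] to the junta $\mathbb E[f\mid x_J]$ shows that a norm budget independent of $d$ suffices for any fixed $L^2$ accuracy. Empirical risk minimization over the Frobenius ball does not inherit Theorem 2, for the reason identified by Ng [18].

Indeed, suppose that $n<d$ and $y=0$, and take a unit vector $w$ orthogonal to all the sample points. The ReLU unit $(w^\top x)_+$ has norm product $2^{D/2}$ when realized with $D$ hidden layers. It has zero empirical risk and, even after clipping, excess risk bounded below by a constant. A guarantee in this regime needs a constraint that favors few input coordinates.

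**Limitations.** Our estimator is an exhaustive search. The proof for $\alpha>1$ uses that distinct branches are independent, so it does not cover graphs that reuse variables. The input distribution also matters. The node $(|y+u|-|y-u|)/2$ is non-expansive and equals $yu$ on $\{\pm1\}^2$, so with Boolean inputs $\mathcal B_1$ contains every parity. We do not know whether the iterated logarithms in parts 2 and 3 of Theorem 2 can be removed.

## 5 Conclusion

Non-expansive trees can be learned from far fewer samples than variables, without a sparsity assumption. The smoothness of the nodes determines the exponent $1+\alpha$ at arbitrary depth. On balanced trees it separates logarithmic from polynomial rates. The size of the Hölder ball, which affects only constants on a fixed graph, decides whether learning with polylogarithmically many samples is possible on a growing one.

## A Basic properties of non-expansive functions

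### A.1 Functions on the cube

A non-expansive function satisfies $\|\nabla f\|_1\le1$ almost everywhere. For a closed set $G\subset[-1,1]^d$, let $G^\rho$ be its closed $\rho$-neighborhood within the cube, in the maximum norm. The first lemma is a standard form of isoperimetry.

**Lemma 1 (Expansion).** If $G$ is closed, $\mu(G)\le e^{-k}$ with $k>0$, and $0<\rho\le1$, then $\mu(G)\le e^{-k\rho/3}\mu(G^\rho)$.

*Proof.* For a nonnegative Lipschitz function $h$ of one variable, the inequality $\log t\le t-1$ gives

$$\operatorname{Ent}(h)=\mathbb E\Big[h\log\frac h{\mathbb Eh}\Big]\le\frac{\mathbb E[h(h-\mathbb Eh)]}{\mathbb Eh}\le\max h-\min h\le2\,\mathbb E|h'| .$$

By tensorization of entropy, $\operatorname{Ent}(h)\le2\,\mathbb E\|\nabla h\|_1$ on the cube.

Assume $\mu(G)>0$ and put $V(t)=\mu(G^t)$. Apply the inequality to $h=(1-\operatorname{dist}(\cdot,G^t)/\epsilon)_+$ and let $\epsilon\to0$. This gives $V\log(1/V)\le2V'$ for almost every $t$. Since $V$ is monotone, integration yields $V(\rho)\ge V(0)^{e^{-\rho/2}}$. Finally, $1-e^{-\rho/2}\ge\rho/3$. ∎

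**Lemma 2 (Distribution of a non-expansive function).** Let $Y\in[-1,1]$ be a non-expansive function of $x\sim\mu$, with median $z$. For $S\subset[-1,1]$, $0<\epsilon\le1$ and $\varphi\in C^1$,

$$\mathbb P(\text{the segment from }z\text{ to }Y\text{ meets }S)\le\frac{10}\epsilon\,\mathbb P(\operatorname{dist}(Y,S)\le\epsilon),$$

$$\mathbb E|\varphi(Y)-\varphi(z)|\le5\,\mathbb E|\varphi'(Y)| .$$

*Proof.* For $y\ge z$, the set $\{Y\ge y+\epsilon\}$ has measure at most $1/2$. Its $\epsilon$-neighborhood lies in $\{Y\ge y\}$. By Lemma 1 and the inequality $1-2^{-\epsilon/3}\ge\epsilon/5$,

$$\mathbb P(Y\ge y)\le\frac5\epsilon\,\mathbb P(y\le Y\le y+\epsilon).$$

The symmetric bound holds for $y\le z$. For the first claim, apply these bounds at $\inf(S\cap[z,1])$ and $\sup(S\cap[-1,z])$, omitting either one if its set is empty. For the second, integrate them against $|\varphi'(y)|\,dy$ and let $\epsilon\to0$. ∎

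Write $x_i=\sum_{j\ge1}2^{-j}\xi_{ij}$ with independent uniform signs. For a bit $b=(i,j)$, let $D_bh$ be half the difference between the values of $h$ at $\xi_b=1$ and at $\xi_b=-1$. The two points lie in one dyadic interval of length $2^{2-j}$. Hence, for Lipschitz $h$,

$$\mathbb E|D_{ij}h|\le2^{1-j}\,\mathbb E|\partial_ih|,\qquad\sum_j\mathbb E|D_{ij}h|\le2\,\mathbb E|\partial_ih| .\tag{1}$$

**Lemma 3 (Friedgut's argument).** Let $f$ be non-expansive. Suppose that $\mathbb E|D_bf|\le e^{-k}$ for every bit $b$ of every variable outside $J$. Then $h=f-\mathbb E[f\mid x_J]$ satisfies

$$\|h\|^2\le2e^{-k/5}+\frac4k\sum_b\|D_bh\|^2,\qquad\|D_bh\|\le\|D_bf\| .$$

*Proof.* The Walsh expansion of $h$ consists of those terms of $f$ that contain a bit of a variable outside $J$. This proves the second inequality. The terms of degree greater than $k/4$ contribute at most $(4/k)\sum_b\|D_bh\|^2$.

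For the other terms we use hypercontractivity [19, Chapter 9]: the part of a function $g$ of degree at most $q$ has squared $L^2$ norm at most $3^q\|g\|_{4/3}^2$. Since $|D_bf|\le1$, we have $\|D_bf\|_{4/3}^2\le(\mathbb E|D_bf|)^{3/2}$. Summing over the bits of variables outside $J$ and using (1), the low-degree terms contribute at most $2\cdot3^{k/4}e^{-k/2}\le2e^{-k/5}$. ∎

### A.2 Smooth nodes

In this subsection $\alpha>1$. Write $f_v$ for the function computed at node $v$. Let $F_v(z)$ be the output of the tree when the value at $v$ is overwritten by $z$. The random function $F_v$ is $1$-Lipschitz and depends only on variables that are not below $v$.

We identify a non-root node $c$ with the edge joining it to the node $p$ above it. We write $g_p(y,u)$, where $y$ is the value of $c$ and $u$ is the value of its sibling. The *slope* of the edge is $|\partial_yg_p(y,u)|$. Two sibling slopes sum to at most one. Moving the inputs of $p$ by $t$ changes a slope by at most $Ct^{\min(1,\alpha-1)}$.

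Let $|\partial_vf|$ be the product of the slopes on the path from $v$ to the root, and put $w_v=\mathbb E|\partial_vf|$. An *antichain* is a set of nodes none of which lies below another. For every antichain,

$$\sum_v|\partial_vf|\le1 .\tag{2}$$

Fix $0<r<1/2$ and put $\eta=r^\alpha$. The *defect* of the edge $c$ is

$$\Delta_c(y,u)=\min\big\{r-|g_p(y,u')-g_p(y,u)|:\ u'\in[-1,1],\ |u'-u|=r\big\} .$$

It is nonnegative and $2$-Lipschitz in $y$. We call the edge *open* if $\Delta_c\ge\eta$. The next lemma says that an edge with small defect is ignored to order $\alpha$.

**Lemma 4 (Rigidity).** There is $C_0=C_0(\alpha,H)$ with the following property. If $\Delta_c(y,u)\le3\eta$, then for some sign $\varsigma$ and all $(y',u')\in[-1,1]^2$,

$$|g_p(y',u')-g_p(y,u)-\varsigma(u'-u)|\le C_0\big(r+\|(y',u')-(y,u)\|_\infty\big)^\alpha,$$

and $\|\nabla g_p(y,u)-(0,\varsigma)\|_\infty\le C_0r^{\alpha-1}$.

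*Proof.* By symmetry, assume that $g_p(y,u+r)\ge g_p(y,u)+r-3\eta$. Put

$$h(y',u')=g_p(y',u')-g_p(y,u)-(u'-u).$$

Suppose that $|y'-y|\le r/4$ and $r/4\le u'-u\le3r/4$. Comparison with $(y,u)$ gives $h\le0$, and comparison with $(y,u+r)$ gives $h\ge-3\eta$.

The Taylor polynomial of $h$ at $(y,u)$, of degree $\lceil\alpha\rceil-1$, is therefore $O(r^\alpha)$ on a square of side $r/4$ within distance $r$ of $(y,u)$. By rescaling and equivalence of norms on polynomials, its coefficients of degree $j$ are $O(r^{\alpha-j})$. Taylor's theorem gives both claims. ∎

An open edge contracts the value of its sibling. This limits the number of open edges beside any path that can transmit information. We write $\operatorname{osc}$ for maximum minus minimum.

**Lemma 5 (Few open siblings).** Suppose that $\mathbb P(\operatorname{osc}F_v>2r)\ge e^{-k}$. Let $Z_v$ count the edges on the path from $v$ to the root whose sibling edge is open, and put $M_0=\lceil2/\eta\rceil$. Then, for all integers $t\ge8k$,

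$$\mathbb P(Z_v>M_0t)\le e^{-t/8} .$$

*Proof.* Along the path, the value of $v$ passes through $1$-Lipschitz maps $\varphi_1,\dots,\varphi_T$ of $[-1,1]$. These maps are independent because the sibling subtrees are disjoint. Say that an interval of indices *collapses* if the composition of its maps has an image of diameter at most $2r$. Any interval containing a collapsing interval also collapses.

Compare the actual trajectory with one started at an arbitrary value. At a step with an open sibling edge, their distance falls by at least $\eta$, unless it is already below $r$. Thus every interval containing $M_0$ such steps collapses.

Let $\tau_0=0$, and let $\tau_{a+1}$ be the first $j$ for which $(\tau_a,j]$ collapses, or $\infty$ if there is none. If $R$ is the number of finite $\tau_a$ with $a\ge1$, then $Z_v\le M_0(R+1)$.

Let $q(j)$ be the probability that $(j,T]$ does not collapse. This function is nondecreasing, with $q(0)\ge e^{-k}$ and $q(T)=1$. Independence gives

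$$q(i)\le q(j)\,\mathbb P\big((i,j]\text{ does not collapse}\big),\qquad i\le j .$$

Condition on the past up to $\tau_a=i$, and take the last $j$ with $q(j)<2q(i)$. The conditional probability that $\tau_{a+1}\le j$ is less than $1/2$. So, with conditional probability at least $1/2$, either the sequence ends or $q(\tau_{a+1})\ge2q(\tau_a)$. There can be at most $2k$ doublings. Hoeffding's inequality now gives

$$\mathbb P(R\ge t)\le\mathbb P(\operatorname{Bin}(t,1/2)\le2k)\le e^{-t/8}.\qquad∎$$

## B Proof of the approximation rates

In parts 1 and 2 we may assume that $N$, and hence the parameter $k$ below, is large.

### B.1 Lipschitz functions

*Proof of Theorem 1, part 1.* Let $k=\log N$ and $J=\{i:\mathbb E|\partial_if|\ge e^{-k}\}$, so that $|J|\le N$. The function $h=f-\mathbb E[f\mid x_J]$ satisfies $\|\nabla h\|_1\le2$. The inequality $(a-a')^2\le2\big|a|a|-a'|a'|\big|$ and (1) give

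$$\sum_b\|D_bh\|^2\le\sum_b\mathbb E\big|D_b(h|h|)\big|\le8\,\mathbb E|h|\le8\|h\| .$$

Lemma 3 yields $\|h\|^2\le2e^{-k/5}+32\|h\|/k$. Hence $\|h\|\lesssim1/k$. ∎

### B.2 Smooth nodes on arbitrary trees

The main estimate shows that variables of small influence act in steps of size about $k^{-\alpha}$.

**Proposition 2.** Let $\alpha>1$ and $f\in\mathcal T_\alpha$, and let $k$ be sufficiently large. Then

$$\sum_{i:\,w_i<e^{-k}}\ \sum_j\|D_{ij}f\|^2\lesssim\Big(\frac{\log^2k}k\Big)^\alpha .$$

*Proof.* Set

$$\rho=\frac{C_1\log^2k}k,\qquad s=C_2\rho^\alpha,\qquad\lambda=k^{-\alpha/(\alpha-1)},\qquad r=k^{-C_3},\qquad\eta=r^\alpha .$$

The constants $C_1,C_2\ge1$ are fixed in Steps 4 and 3, respectively. Choose $C_3=C_3(\alpha)$ so large that, for all large $k$,

$$r\le\lambda,\qquad2r<k^{-\alpha},\qquad C_0r^{\alpha-1}<\lambda/2 .$$

Note that $\lambda\le\rho$ and $\lambda^{\alpha-1}=k^{-\alpha}\le\rho^\alpha\le s$. Also put

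$$m=\Big\lceil1+\frac{\log(2k^\alpha)}{\log(4/3)}+\frac{\log(2/\lambda)}{\log(3/2)}\Big\rceil=O(\log k).$$

**Step 1: The core and its frontier.** The *core* consists of the nodes $v$ satisfying both

$$w_v\ge e^{-k}\qquad\text{and}\qquad\mathbb P(\operatorname{osc}F_v>2r)\ge e^{-k}.$$

It contains the root, and it contains every node above a core node. The *frontier* consists of the children of core nodes that are not themselves in the core. It is an antichain. Every leaf with $w_i<e^{-k}$ lies at or below a frontier node.

For a frontier node $v$, let $z_v$ be a median of $f_v$, and define

$$h_v=f-F_v(z_v),\qquad G_v=\{|h_v|\ge s\}.$$

If $v$ fails the second core condition, then $\mu(G_v)\le e^{-k}$, since $s>2r$. If it fails the first, apply Lemma 2 conditionally on $F_v$. Markov's inequality then gives $\mu(G_v)\le5w_v/s$. In both cases,

$$\mu(G_v)\le e^{-k/2} .\tag{3}$$

**Step 2: Counting certified nodes.** Call $v$ *certified at $x$* if all edges on its path to the root are open and at most $m$ of them have slope at most $1/2$. Let $M=\max Z_p$, where $p$ ranges over the core.

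Consider a certified frontier node. At most $M+1$ nodes on its path have both edges below them open. Number these nodes starting from the root. Record the indices at which the path takes the edge of smaller slope, with ties broken in a fixed way. The record has at most $m$ entries.

Two certified frontier nodes have different records, because their paths separate at a node with two open edges. Hence at most $(M+2)^m$ frontier nodes are certified.

The maximum defining $M$ is attained at a lowest core node. By (2), there are at most $e^k$ such nodes. Lemma 5 gives $\mathbb P(M>M_0t)\le e^{k-t/8}$ for integers $t\ge8k$. Therefore

$$\sum_{v\text{ frontier}}\mathbb P(v\text{ is certified})\le\mathbb E(M+2)^m\le\big(CM_0(k+m)\big)^m\le e^{C\log^2k},\tag{4}$$

where $C$ does not depend on $C_1$ or $C_2$.

**Step 3: Certificates survive perturbation.** We claim that every frontier node satisfies

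$$\mu(G_v^\rho)\le\frac{20}\eta\,\mathbb P(v\text{ is certified}).\tag{5}$$

Take $x\in G_v$ and $\tilde x$ with $\|x-\tilde x\|_\infty\le\rho$. For $t\in[0,1]$, let $X(t)$ be the evaluation of the tree at $x$ with the value of $v$ overwritten by $(1-t)z_v+tf_v(x)$. Define $\tilde X(t)$ in the same way from $\tilde x$. Corresponding node values in these two evaluations differ by at most $\rho$.

For a node $c$ on the path from $v$ to the root, let $I_c$ and $\tilde I_c$ be the ranges of its value under $X(\cdot)$ and $\tilde X(\cdot)$. The lengths $|I_c|$ are nonincreasing towards the root. They are all at least $s$, because $x\in G_v$.

We will find $t_1$ such that, at $\tilde X(t_1)$,

$$\text{all path edges have defect}>3\eta,\text{ and at most }m\text{ have slope}\le2/3 .\tag{6}$$

*(a) Edges with $|I_c|\le3\rho$.* Let $p$ be the node above $c$. Suppose that $\Delta_c\le3\eta$ at some $\tilde X(t)$. Every input of $p$ under $X(\cdot)$ is within $4\rho$ of its input at $\tilde X(t)$, and the sibling value is constant along $X(\cdot)$. Lemma 4 then gives $|I_p|\le2C_0(5\rho)^\alpha$. This is less than $s$ if $C_2$ is large, a contradiction. So these edges have defect greater than $3\eta$ at every $\tilde X(t)$.

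By the mean value theorem, the product of all path slopes is at least $s/2$ at some $X(t_0)$. At most $\log(2/s)/\log(4/3)$ path edges have slope at most $3/4$ there. Each remaining edge with $|I_c|\le3\rho$ has slope greater than $2/3$ at every $\tilde X(t)$, since its inputs have moved by at most $4\rho$.

If $|I_v|\le3\rho$, this proves (6). Otherwise, let $c^*$ be the highest path node with $|I_{c^*}|>3\rho$. Then $|\tilde I_{c^*}|>\rho\ge\lambda$.

*(b) The edge $c^*$.* If $c^*$ is the root, let $U$ be any subinterval of $\tilde I_{c^*}$ of length $\lambda$. Otherwise, let $p$ be the node above $c^*$, and let $u,\tilde u$ be the sibling values at $x,\tilde x$. We show that $\Delta_{c^*}(\cdot,\tilde u)>3\eta$ on some interval $U\subset\tilde I_{c^*}$ of length $\lambda$.

Suppose not. Then $\tilde I_{c^*}$ contains $O(1/\lambda)$ points $y_1\le y_2\le\cdots$ of defect at most $3\eta$, with gaps at most $2\lambda$, such that every point of $\tilde I_{c^*}$ is within $\lambda$ of one of them. The signs $\varsigma$ in Lemma 4 agree at consecutive points, by the Hölder continuity of $\partial_ug_p$. Applying Lemma 4 to consecutive points and summing gives

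$$|g_p(y_j,\tilde u)-g_p(y_1,\tilde u)|\le C\lambda^{\alpha-1}\le C\rho^\alpha .$$

Every $(y,u)$ with $y\in I_{c^*}$ is within $2\rho$ of some $(y_j,\tilde u)$. A further application of Lemma 4 gives

$$g_p(y,u)=g_p(y_1,\tilde u)+\varsigma(u-\tilde u)+O(\rho^\alpha)\qquad\text{for all }y\in I_{c^*}.$$

Thus $|I_p|\le C\rho^\alpha<s$ if $C_2$ is large, again a contradiction. We now fix $C_2$.

*(c) Edges below $c^*$.* Under $\tilde X(\cdot)$, the value of $c^*$ crosses $U$, while the value of $v$ moves with speed at most $2$. Hence there is $t_1$ at which the value of $c^*$ lies in $U$ and the product of the slopes between $v$ and $c^*$ is at least $\lambda/2$.

Each of these slopes exceeds $C_0r^{\alpha-1}$, so Lemma 4 shows that each of these edges has defect greater than $3\eta$. At most $\log(2/\lambda)/\log(3/2)$ of the slopes are at most $2/3$. Together with (a) and (b), this proves (6).

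To deduce (5), condition on the coordinates of $\tilde x$ that are not below $v$. Let $S$ be the set of values of $v$ for which (6) holds. We have shown that if $\tilde x\in G_v^\rho$, then the segment from $z_v$ to $f_v(\tilde x)$ meets $S$.

If $f_v(\tilde x)$ is within $\eta$ of a point of $S$, then $v$ is certified at $\tilde x$. Indeed, the sibling values along the path are unchanged, so defects change by at most $2\eta$ and slopes by less than $1/6$. Lemma 2 with $\epsilon=\eta/2$ gives (5).

**Step 4: Combining the bounds.** Lemma 1 and (3)–(5) give

$$\sum_{v\text{ frontier}}\mu(G_v)\le e^{-k\rho/6}\cdot\frac{20}\eta\,e^{C\log^2k}\le k^{-\alpha}\le s,$$

once $C_1$ is large enough.

Let $i$ be a leaf at or below a frontier node $v$. Since $F_v(z_v)$ does not depend on $x_i$, we have $D_{ij}f=D_{ij}h_v$. Write $h_v=h'+h''$, where $h'$ is $h_v$ clipped to $[-s,s]$. Then

$$(D_{ij}f)^2\le2s|D_{ij}h'|+2|D_{ij}h''| .$$

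Almost everywhere, $|\partial_ih'|\le|\partial_if|$ and $|\partial_ih''|\le|\partial_if|\mathbf 1_{G_v}$. By (1) and (2), the sum in the proposition is at most $4s+4\sum_v\mu(G_v)\le8s$. ∎

To apply Lemma 3, we condition on the influential variables. We must check that this makes only a few other variables influential, and here the tree structure is used again.

*Proof of Theorem 1, part 2.* Let $J_0$ consist of the variables with $w_i\ge e^{-k}$, together with one arbitrary variable. Then $1\le|J_0|\le e^k+1$.

Take the union of the paths from $J_0$ to the root. Its nodes with exactly one child in the union form at most $2|J_0|$ maximal chains. Every variable outside $J_0$ lies in a subtree attached to one of these chains.

A chain computes a non-expansive function $\Gamma(u,x')$. Here $u$ is the value entering at its bottom, and $x'$ lists the variables in its attached subtrees. Call a bit $b$ of $x'$ *heavy* if

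$$\sup_u\mathbb E|D_b\Gamma(u,x')|>e^{-k}.$$

This expectation is $1$-Lipschitz in $u$. For a heavy bit, its integral over $u\in[-1,1]$ is therefore at least $e^{-2k}/2$. By (1), these integrals sum to at most $4$ over all bits. So each chain has at most $8e^{2k}$ heavy bits.

Let $J$ be $J_0$ together with all variables having a heavy bit. Then $|J|\le Ce^{3k}$.

For a bit $b$ of a variable outside $J$, we have $|D_bf|\le|D_b\Gamma(u,x')|$. Given $x_{J_0}$, the value $u$ is independent of $x'$. Hence $\mathbb E[|D_bf|\mid x_{J_0}]\le e^{-k}$ for every value of $x_{J_0}$.

Apply Lemma 3 conditionally on $x_{J_0}$, take expectations, and use Proposition 2:

$$\|f-\mathbb E[f\mid x_J]\|^2\le2e^{-k/5}+\frac4k\sum_{i\notin J_0}\sum_j\|D_{ij}f\|^2\lesssim\frac{(\log k)^{2\alpha}}{k^{1+\alpha}} .$$

Taking $k=\frac14\log N$ completes the proof. ∎

### B.3 Smooth nodes on the complete tree

*Proof of Theorem 1, part 3.* Fix $\rho_0=\rho_0(\alpha,H)\le1$ such that moving $x$ by $\rho_0$ changes every slope by at most $1/10$. For $1\le m\le L/2$, put $G_i=\{|\partial_if|\ge e^{-m}\}$.

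At a point of $G_i$, at most $2m$ edges on the path of $i$ have slope at most $3/5$. So at a point of $G_i^{\rho_0}$, at most $2m$ of them have slope at most $1/2$. A leaf is determined by the levels at which its path takes the edge of smaller slope. Therefore

$$\sum_i\mathbf 1_{G_i^{\rho_0}}\le\sum_{j\le2m}\binom Lj\le B:=\Big(\frac{eL}{2m}\Big)^{2m}.$$

Put $k=3(m+\log B)/\rho_0$ and $J=\{i:\mu(G_i)>e^{-k}\}$. Then $|J|\le Be^k$, so $\log|J|\le Cm\log(eL/m)$. Lemma 1 gives $\sum_{i\notin J}\mu(G_i)\le e^{-m}$.

The Poincaré constant of the uniform distribution on $[-1,1]$ is less than $1/2$. Together with (2), this yields

$$\|f-\mathbb E[f\mid x_J]\|^2\le\frac12\sum_{i\notin J}\mathbb E|\partial_if|^2\le\frac12\Big(e^{-m}+\sum_{i\notin J}\mu(G_i)\Big)\le e^{-m}.$$

Choose $m=c\log N/\log(e\log d/\log N)$, with $c$ small enough that $m\le L/2$ and $Cm\log(eL/m)\le\log N$. If this $m$ is less than one, the claimed bound is trivial. ∎

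## C Proof of the statistical analysis

### C.1 Upper bounds

Let $N=\lfloor n^{1/8}\rfloor$, and choose $J$ with $|J|=N$ attaining $\mathcal E_N(f_*)$. Freezing the other variables at independent uniform values gives expected squared error $2\mathcal E_N(f_*)$. Some choice of frozen values does at least as well.

The resulting function is a tree with $N$ leaves and non-expansive nodes. Indeed, the unary maps created by freezing are $1$-Lipschitz and can be absorbed into adjacent binary nodes.

There are at most $(4d)^N$ labelled trees with $N$ leaves. The non-expansive maps $[-1,1]^2\to[-1,1]$ have a uniform $\delta$-net of logarithmic size $O(\delta^{-2})$ [20]. Replacing every node by its nearest net element changes the output by at most $N\delta$. With $\delta=N^{-2}$, we obtain a finite class $\mathcal G$ of $[-1,1]$-valued functions such that

$$\log|\mathcal G|\lesssim N\log d+N^5\lesssim n^{5/8},\qquad\min_{g\in\mathcal G}\|g-f_*\|^2\le4\mathcal E_N(f_*)+2N^{-2}.$$

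For bounded responses, least squares over a bounded finite class satisfies

$$\mathbb E\|\hat f-f_*\|^2\le2\min_{g\in\mathcal G}\|g-f_*\|^2+C\,\frac{1+\log|\mathcal G|}n$$

by [21, Theorem 7.1]. The risk is therefore at most $C(\mathcal E_N(f_*)+n^{-1/4})$. Theorem 1 gives all the upper bounds in Theorem 2. This argument needs only $n\ge\log^2d$, which also justifies Remark 1. ∎

### C.2 Lower bounds

**Proposition 3.** Let $Q\ge Q_0(\alpha)$ and $m\ge1$ be integers, and put $\ell=\lceil8\log Q\rceil$. There is a family of functions satisfying Assumption 1 on one fixed tree, with at most $C\ell Q^m$ leaves and depth at most $m(Q+1)+\ell$, with the following properties.

1. If $2n\le Q^m$, its minimax risk is at least $c\,\ell^{-2}(c\,\ell^{1-\alpha})^m$.
2. If $2N\le Q^m$, the same lower bound holds for $\mathcal E_N$ of each of its members.

For $\alpha=1$ and $m=1$, the depth can be reduced to $\log_2(Q\ell)+3$.

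*Proof.* Put $\nu=\ell^{\alpha-1}$, $\pi=\nu/Q$ and $A=1/(25\ell)$.

**Step 1: Rare flags.** A *flag* $\bar x$ is the average of $\ell$ fresh variables. It is computed by convex-combination nodes at depth $\lceil\log_2\ell\rceil$.

Let $S(z)=\mathbb P(\bar x>z)$, and choose $t$ with $S(t)=\pi$. Hoeffding's inequality gives $S(1/2)\le e^{-\ell/8}\le\pi$, so $0<t\le1/2$.

The density of $\bar x$ is log-concave, so $\psi=-\log S$ is convex. Since $S(3/4)\ge8^{-\ell}$, we have $\psi'\le17\ell\le(\log2)/A$ on $(-\infty,5/8]$. For $z\ge t$ and large $Q$,

$$\psi'(z)\ge\frac{\psi(t)-\psi(0)}t\ge2\log\frac1{2\pi}\ge\frac\ell8 .$$

Consequently,

$$S(t-h)\le2^{h/A}\pi\quad(h\ge0),\qquad-S'(z)\ge\frac{\ell\pi}{512}\quad(t\le z\le t+6A).\tag{7}$$

**Step 2: The tree.** Fix a smooth function $\Phi$ with $0\le\Phi'\le1$, such that $\Phi=0$ on $(-\infty,0]$, $\Phi'=1$ on $[1,2]$, and $\Phi'=0$ on $[3,\infty)$. Define

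$$\phi(h)=\frac{\gamma A}\nu\,\Phi(h/A),\qquad g(u,y)=u+\phi(y-t/2-u).$$

The node $g$ has nonnegative partial derivatives summing to one, and $u\le g\le\max(u,y)$. Its Hölder norm is at most $2+C\gamma$. Fix $\gamma\le1/20$ so that this is at most $3$.

A block of stage $0$ computes $U_0=A(1+\sigma_\iota x_\iota)/2$. Here $x_\iota$ is a fresh *data variable* and $\sigma_\iota$ is an unknown sign.

A block of stage $a\ge1$ takes $Q$ independent blocks $U_{a-1}^{(j)}$ and $Q$ fresh flags $\bar x_j$. It computes

$$y_j=\tfrac12\big(\bar x_j+U_{a-1}^{(j)}\big),\qquad u_0=0,\qquad u_j=g(u_{j-1},y_j),\qquad U_a=u_Q .$$

The affine map at stage $0$ is absorbed into the node $y_j$, and the first chain node ignores a dummy leaf. Let $f_\sigma=U_m$. This tree has $Q^m$ data variables and the stated size and depth.

Call an index $j$ *active* if $y_j>t/2$. Since $u_{j-1}\ge0$, an inactive step leaves the state unchanged and has derivative one. An active step raises the state by at most $3\gamma A/\nu$ and has derivative at least $1-\gamma/\nu$.

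We show by induction that $\mathbb E\,2^{U_a/A}\le2$. This is clear for $a=0$. If it holds at stage $a-1$, then (7) shows that each index at stage $a$ is active with probability at most $2\pi$. By independence,

$$\mathbb E\,2^{U_a/A}\le\exp\big(2\nu(2^{3\gamma/\nu}-1)\big)\le e^{6\gamma}\le2 .$$

**Step 3: Each data variable is transmitted.** Fix $\iota$ and condition on $x_\iota$. We follow its path one stage at a time. Suppose that it enters stage $a$ at index $j$, and that $U_{a-1}^{(j)}\le A$.

By Markov's inequality, with probability at least $1/2$, at most $4\nu$ of the other indices are active. On this event every state is at most $15\gamma A\le A$. Moreover, the steps after $j$ multiply derivatives by at least $1/2$.

Given the other inputs, require that

$$\bar x_j\in t+2u_{j-1}-U_{a-1}^{(j)}+[2A,4A]\subset[t+A,t+6A].$$

By (7), this has probability at least $c\pi$. It places the argument of $\phi$ in $[A,2A]$, where $\phi'=\gamma/\nu$.

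Thus, with conditional probability at least $c\pi$, three things hold: the flag exceeds $t$, the output satisfies $U_a\le A$, and the derivative through the stage is at least $\gamma/(4\nu)$.

Let $E_\iota$ be the event that all $m$ flags beside the path of $\iota$ exceed $t$, and put $\Psi_\iota=x_\iota\mathbf 1_{E_\iota}$. These functions are orthogonal, with $\|\Psi_\iota\|^2=\pi^m/3$. Since $\sigma_\iota\partial_\iota f_\sigma\ge0$ everywhere, integration by parts gives

$$\sigma_\iota\langle f_\sigma,\Psi_\iota\rangle=\mathbb E\Big[\frac{1-x_\iota^2}2\,\sigma_\iota\partial_\iota f_\sigma\,\mathbf 1_{E_\iota}\Big]\ge\theta:=\frac A6\Big(\frac{c\pi}\nu\Big)^m=\frac A6\Big(\frac cQ\Big)^m .$$

For any function $\hat f$, Bessel's inequality therefore yields

$$\|\hat f-f_\sigma\|^2\ge\frac{3\theta^2}{\pi^m}\,\#\{\iota:\sigma_\iota\langle\hat f,\Psi_\iota\rangle\le0\}.\tag{8}$$

Note that $Q^m\theta^2/\pi^m\ge c\,\ell^{-2}(c/\nu)^m$. A function that omits $x_\iota$ is orthogonal to $\Psi_\iota$, so (8) proves part 2.

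**Step 4: Testing the signs.** Let the response take values $\pm1$ with conditional mean $f_\sigma(x)$. Changing $\sigma_\iota$ changes the law of the sample by at most $n\,\mathbb E|\partial_\iota f_\sigma|$ in total variation. By (2), these quantities sum to at most $n$.

We use Assouad's argument [22]. Under uniform $\sigma$, the error probability for each sign is at least half of one minus the corresponding average total variation distance. The expected count in (8) is thus at least $(Q^m-n)/2\ge Q^m/4$. This proves part 1.

**The Lipschitz case.** If $\alpha=1$ and $m=1$, replace the chain by $\max_jy_j$, computed on a balanced tree. With probability at least $(1-2/Q)^Q\ge c$, no index other than that of $\iota$ is active. On this event and $E_\iota$, we have $\sigma_\iota\partial_\iota f_\sigma=A/4$. So (8) and Step 4 apply as before. ∎

*Proof of the lower bounds in Theorem 2.* For parts 1 and 2, take $m=1$ and $Q=2n$. Proposition 3 gives risk at least $c(\log n)^{-1-\alpha}$, using $O(n\log n)\le d$ leaves. For $\alpha=1$, the balanced version has depth at most $\log_2d$.

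For part 3, first suppose that $\Lambda$ exceeds a sufficiently large constant. Take $Q=\lceil\Lambda\rceil$ and $m=\lceil\log(2n)/\log Q\rceil$. Since $n\ge\log^2d\ge Q$, we have $m\lesssim\log n/\log\Lambda$. The depth is at most $C\log d/\log\Lambda\le\log_2d$. The risk is at least

$$\ell^{-Cm}\ge n^{-C\log\log\Lambda/\log\Lambda}.$$

For bounded $\Lambda$, the constant functions give the lower bound $c/n$, which suffices after enlarging $C$. ∎

### C.3 Proof of Proposition 1

For part 1, let $o_j$ be the largest oscillation of a function $f_v$ at height $j$, so that $o_0=2$. A node whose output has oscillation $o$ has supremum norm at least $o/2$. Its Lipschitz constant is therefore at most $1-o/2$. Hence $o_j\le(1-o_j/2)\,o_{j-1}$, which gives $1/o_j\ge1/o_{j-1}+1/2$ and proves the claim.

For part 2, fix a smooth odd function $\chi$ supported in $[-1/2,1/2]$, with $\chi'\le1$ and $\chi(u)=u$ for $|u|\le1/4$. Put $h(u)=u+\epsilon\chi(u)$. For small $\epsilon\le\min(1,\lambda-1)$, this map is increasing and $\lambda$-Lipschitz, preserves $[-1,1]$, and has Hölder norm at most $3$.

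Given $M$, choose $j$ with $\sqrt M\le(1+\epsilon)^j\le2\sqrt M$, and define

$$f_\sigma=\tfrac12\,h^{\circ j}(\bar x_\sigma),\qquad\bar x_\sigma=\frac1M\sum_{i=1}^M\sigma_ix_i .$$

This tree has depth $O_\epsilon(\log M)$. For $u\ge0$ we have $h^{\circ j}(u)\ge\min(\sqrt M\,u,1/4)$. Symmetry and the Paley–Zygmund inequality give

$$\sigma_i\langle f_\sigma,x_i\rangle=\mathbb E[\bar x_\sigma f_\sigma]\ge c/\sqrt M .$$

Changing one sign changes $f_\sigma$ by at most $2/\sqrt M$, and $|f_\sigma|\le1/2$. With responses in $\{\pm1\}$, the Kullback–Leibler divergence between the two sample laws is thus $O(n/M)$. Take $M=Cn$ so that their total variation distance is at most $1/2$. Assouad's argument and Bessel's inequality, with $\Psi_i=x_i$, give risk at least $c$. The tree embeds in the complete one whenever $n\le d^c$ and $d$ is large. ∎
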